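\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\MO}{\mathcal M^O_{\mathrm{refl}}}
\newcommand{\EE}{\mathbb E}

\title{Exact Learning with Reflective Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A universal predictor is normally expected to approach the truth without reaching it. When the data are drawn from a computable measure $\mu$, Solomonoff's theorem bounds the expected sum of squared differences between the predictor's next-bit probabilities and those of $\mu$ \cite{Solomonoff}. These differences tend to zero. There is no apparent reason for them to become zero, because infinitely many rival hypotheses keep positive weight after every finite history. Later work has studied convergence on individual random sequences \cite{HM} and on bits selected by a computable rule \cite{LHG,BK}. It, too, asks whether errors become small.

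Reflective oracles \cite{FTC} give a model of computation whose class of measures $\MO$ has an \emph{optimal} member, one that multiplicatively dominates all the others \cite{FST,Wyeth}. Kusum \cite{Kusum} shows that such a predictor dominates the hypotheses built from its own forecasts, and deduces that it learns certain incomplete models in the sense of Kosoy \cite{Kosoy}. Suppose the probability of the next bit is known only to lie between computable bounds $l$ and $u$. Under every compatible law, the expected number of forecasts that miss this interval by more than $\varepsilon$ is then $O(K(l,u)/\varepsilon^2)$ \cite[Theorem~2.6]{Kusum}. This estimate gives no information at $\varepsilon=0$.

We study that remaining case, beginning with the following question: if the data are fair coin tosses, what is the probability that every forecast from some time on is \emph{exactly} $1/2$? The answer separates the two forms of universal induction, whatever prior is chosen.
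\begin{itemize}
\item For ordinary Solomonoff induction the probability is zero. This holds for every universal semimeasure, normalized or not, relative to any deterministic oracle (Theorem~\ref{thm:ordinary}).
\item For every reflective oracle and every optimal predictor, the probability is strictly between zero and one (Theorem~\ref{thm:exact}).
\item As the optimal predictor varies, the probability takes precisely those values in $(0,1)$ that are left c.e.\ and Martin-L\"of random relative to the halting problem of $O$. These are the relativized versions of Chaitin's $\Omega$ (Theorem~\ref{thm:omega}).
\end{itemize}
The fair coin can be replaced by any computable source whose conditional probabilities stay away from $0$ and $1$.

Exactness extends to incomplete models that never demand near-certainty. With probability at least $2^{-K(l,u)-O(1)}$, all but $O(K(l,u))$ forecasts lie inside the prescribed intervals. The bound holds under every compatible law, including noncomputable laws designed against the predictor (Theorem~\ref{thm:incomplete}). Exactness also shows that every reflective hypothesis can be computed from the forecasts of any optimal predictor, which settles the two questions left open in \cite[Section~3]{Kusum}.

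The mechanism is Putnam's diagonal argument \cite{Putnam,Sterkenburg}, which defeats a predictor by always producing the bit it considers less likely. A reflective oracle can carry out this construction, breaking ties at random. An optimal predictor must therefore give positive probability to its own diagonal sequences. Yet each forecast other than $1/2$ removes more than half of the probability of continuing diagonally, so the predictor can survive only by producing ties. A single tie forced by a liar machine appears in \cite{FTC}, and logical inductors satisfy an asymptotic version for paradoxical sentences \cite{Garrabrant}. Here dominance forces an infinite unbroken run of ties on data that make no reference to the predictor. We know of no earlier result of this kind, either for reflective predictors or for the closely related neutral measures of Levin \cite{Levin,DM,Canel}.

After fixing notation, we prove the exactness results and the representation result in Section~2. Section~3 determines the possible probabilities of exact learning, and Section~4 treats the ordinary predictor. The appendix shows that a predictor which has become exact on a fair coin is, at most times $t$, exact about the next $(1+o(1))\log_2t$ bits.

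\subsection{Preliminaries and Notation}

\textit{Strings and Measures.} We write $\alpha_{1:t}$ for the first $t$ bits of an infinite binary sequence, $\epsilon=\alpha_{1:0}$ for the empty string, and $[\sigma]$ for the set of sequences extending $\sigma$. For a set $W$ of strings, $[W]$ is the union of the corresponding cylinders. A semimeasure is a function $\rho:\fs\to[0,1]$ with $\rho(\sigma)\geq\rho(\sigma0)+\rho(\sigma1)$, and we put $\rho(\tau|\sigma)=\rho(\sigma\tau)/\rho(\sigma)$. Measures are probability measures, identified with their values on cylinders, and $\lambda$ is the fair coin. A measure $\mu$ is \emph{nondegenerate}, with rational margin $\eta>0$, if $\eta\leq\mu(1|\sigma)\leq1-\eta$ for all $\sigma$. For measures $\rho,\mu$, a constant $b$, and a Borel set $A$,
\begin{equation}
\label{eq:compare}
\rho(\alpha_{1:t})\leq b\,\mu(\alpha_{1:t})\text{ for all }\alpha\in A\text{ and all }t
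\quad\Longrightarrow\quad
\rho(A)\leq b\,\mu(A).
\end{equation}
To see this, split any open superset of $A$ into disjoint cylinders, discard those that miss $A$, and use outer regularity.

\medskip
\textit{Complexity and Randomness.} Let $U$ be a universal prefix-free oracle machine. We write $K^X$ for prefix complexity relative to a set $X$, and $K$ when there is no oracle. A real is left c.e.\ relative to $X$ if it is the limit of a nondecreasing $X$-computable sequence of rationals. An \emph{$\Omega$-number relative to $X$} is a real in $(0,1)$ that is both left c.e.\ and Martin-L\"of random relative to $X$. The name comes from the characterization of universal halting probabilities in \cite{CHKW,KS}. We use three standard theorems, each valid relative to every $X$; see \cite{DH}.
\begin{itemize}
\item The coding theorem: a nonnegative summable $X$-computable sequence $(a_j)$ satisfies $a_j=O(2^{-K^X(j)})$.
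\item The Levin--Schnorr theorem: $\beta$ is Martin-L\"of random relative to $X$ if and only if $K^X(\beta_{1:m})\geq m-O(1)$.
\item Solovay completeness \cite{KS,DHN}: if $\beta$ is an $\Omega$-number and $\gamma$ is left c.e., both relative to $X$, then $\beta-\varepsilon\gamma$ is left c.e.\ relative to $X$ for some rational $\varepsilon>0$.
\end{itemize}

\textit{Reflective Oracles.} We follow the step convention of \cite{Wyeth}. Let $\lambda_T^O(a|\sigma)$ be the probability that the probabilistic machine $T$, with oracle $O$ and input $\sigma$, halts with output $a$. The oracle answers each query $(T,\sigma,p)$, where $p\in[0,1]$ is rational, with an independently drawn bit. It is reflective if there are numbers
\[
q_{T,\sigma}\in[\lambda_T^O(1|\sigma),\,1-\lambda_T^O(0|\sigma)]
\]
such that the answer is $1$ when $p<q_{T,\sigma}$ and $0$ when $p>q_{T,\sigma}$. We fix such an oracle. Each machine $T$ induces the measure whose probability of $1$ after $\sigma$ is $q_{T,\sigma}$, and $\MO$ is the class of these measures.

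A family of reals is \emph{$O$-computable} if a machine with access to $O$, given an index and $n$, almost surely returns a rational within $2^{-n}$ of the corresponding real. The rational may vary from run to run. A true strict inequality between $O$-computable reals can be verified by computing both sides accurately enough. We need the following facts from \cite[Theorems~8, 9 and~20]{Wyeth} and \cite[Section~2.1]{Kusum}.
\begin{enumerate}
\item[(R1)] The family $(q_{T,\sigma})$ is $O$-computable. Hence so are the output probabilities of machines that almost surely halt with binary output.
\item[(R2)] A program for an $O$-computable $x\in[0,1]$ can be effectively converted into a machine that outputs $1$ with probability $x$ and $0$ with probability $1-x$. Hence every measure with $O$-computable conditionals belongs to $\MO$.
\item[(R3)] Some $\xi^O\in\MO$ satisfies $\xi^O\geq2^{-K(\nu)}\nu$ for all $\nu\in\MO$, where $K(\nu)$ is the least complexity of a machine inducing $\nu$.
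\end{enumerate}
Throughout, $\xi$ is an arbitrary optimal predictor: a member of $\MO$ such that each $\nu\in\MO$ satisfies $\xi\geq c_\nu\nu$ for some $c_\nu>0$. It has full support because it dominates $\lambda$.

\section{Exact Forecasts and Diagonal Hypotheses}

The results of this section rest on one construction. We generate data against the predictor, apply dominance to the resulting law, and count how many inexact forecasts the predictor can afford. We do this first for completely specified sources, then for incomplete models and selected bits. Finally, we use it to recover the hypothesis class from the forecasts.

\subsection{Sampling against the predictor}

\begin{definition}
Let $\rho$ be a full-support semimeasure and $\mu$ a nondegenerate measure. A history $\sigma$ is \emph{exact} if $\rho(1|\sigma)=\mu(1|\sigma)$. Set
\begin{align*}
E_n(\rho,\mu)&=\{\alpha:\alpha_{1:t}\text{ is exact for all }t\geq n\},\\
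P_n(\rho,\mu)&=\{\alpha:\rho(\alpha_{t+1}|\alpha_{1:t})\leq\mu(\alpha_{t+1}|\alpha_{1:t})\text{ for all }t\geq n\}.
\end{align*}
Their unions over $n$ are denoted by $E(\rho,\mu)$ and $P(\rho,\mu)$.
\end{definition}

Thus $E$ is the event of exact learning, and $P$ consists of the sequences that are eventually diagonal in Putnam's sense. The sets $E_n$ and $P_n$ are closed, and $E_n\subseteq P_n$.

A \emph{sampler} is a probabilistic machine with access to $O$ that almost surely writes an infinite binary sequence, one bit at a time. It may keep private information between steps.

\begin{proposition}
\label{prop:sampler}
Let $\nu$ be the law of a sampler $S$. The values $\nu(\sigma)$ are $O$-computable, uniformly in $S$, and $\nu\in\MO$ if $\nu$ has full support. There is a constant $C_\xi$, independent of $S$, such that $\xi(A)\geq2^{-K(S)-C_\xi}\nu(A)$ for every Borel set $A$.
\end{proposition}

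\begin{proof}
Consider the machine that, on input $\sigma$, runs $S$ until $|\sigma|$ bits have appeared and reports whether they spell $\sigma$. It halts almost surely, so (R1) gives the first claim. The second follows from (R2) by division. For any sampler, $(\nu+\lambda)/2$ has full support and $O$-computable conditionals, so it is induced by a machine computable from $S$. Since $\xi$ dominates $\xi^O$, (R3) gives the inequality on cylinders, and \eqref{eq:compare} extends it to Borel sets.
\end{proof}

\begin{proposition}
\label{prop:move}
Let $\mu$ be a measure whose values $\mu(\sigma)$ are $O$-computable. Uniformly in a program for these values, a machine with access to $O$ can, on input $\sigma$, output a bit $a$ such that
\[
\xi(a|\sigma)\mu(\sigma)\leq\mu(\sigma a).
\]
\end{proposition}

\begin{proof}
Put $y=\mu(\sigma1)-\xi(1|\sigma)\mu(\sigma)\in[-1,1]$. The required inequality says $y\geq0$ when $a=1$, and $y\leq0$ when $a=0$. By (R2), construct a machine $T$ with $q_{T,\epsilon}=(1+y)/2$. Return the oracle's answer to $(T,\epsilon,1/2)$.
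\end{proof}

We call this choice of the next bit a \emph{diagonal move with target $\mu$}. If $\mu$ is nondegenerate and $\sigma$ is inexact, only one bit is allowed. The next proposition bounds how often that can happen.

\begin{proposition}
\label{prop:count}
Let $Q$ be a closed set of sequences and $V$ a set of strings. Suppose that whenever $\sigma\in V$ and $[\sigma]$ meets $Q$, there is exactly one bit $a$ for which $[\sigma a]$ meets $Q$, and this bit satisfies $\xi(a|\sigma)\leq1-\eta$. Then, for every $k$,
\[
\xi\{\alpha\in Q:\alpha\text{ has at least $k$ prefixes in }V\}\leq(1-\eta)^k.
\]
\end{proposition}

\begin{proof}
Let $W_0=\{\epsilon\}$. For $k\geq1$, let $W_k$ consist of the prefixes $\sigma a$ of members of $Q$ for which $\sigma$ is the $k$-th prefix lying in $V$. The strings $\sigma$ occurring here form a prefix-free set, each extends a member of $W_{k-1}$, and each determines its bit $a$. Therefore $\xi([W_k])\leq(1-\eta)\xi([W_{k-1}])$. The set in the statement is contained in $[W_k]$.
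\end{proof}

For a nondegenerate $\mu\in\MO$ with margin $\eta$, define a small perturbation by
\[
\mu^+(1|\sigma)=\mu(1|\sigma)+\eta2^{-|\sigma|-1}.
\]
The measure $\mu^+$ is nondegenerate and belongs to $\MO$. It disagrees with $\mu$ at every history, so $E(\xi,\mu)\cap E(\xi,\mu^+)=\varnothing$. Moreover,
\begin{equation}
\label{eq:plus}
\mu^+(a|\sigma)\leq(1+2^{-|\sigma|-1})\mu(a|\sigma),
\qquad
\prod_{t\geq0}(1+2^{-t-1})<3.
\end{equation}

\begin{theorem}[Exact learning]
\label{thm:exact}
For every optimal predictor $\xi$ and every nondegenerate $\mu\in\MO$,
\[
\xi\bigl(P(\xi,\mu)\setminus E(\xi,\mu)\bigr)=0
\qquad\text{and}\qquad
0<\mu\bigl(E(\xi,\mu)\bigr)<1.
\]
\end{theorem}

\begin{proof}
We omit the arguments $(\xi,\mu)$. At an inexact history, exactly one bit $a$ satisfies $\xi(a|\sigma)\leq\mu(a|\sigma)$, and for that bit $\xi(a|\sigma)\leq1-\eta$. Apply Proposition~\ref{prop:count} to $Q=P_n$ and the inexact histories of length at least $n$. Letting $k\to\infty$ gives $\xi(P_n\setminus E)=0$, which proves the first claim.

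The sampler that always makes a diagonal move with target $\mu$ produces a member of $P_0$. Hence $\xi(P_0)>0$ by Proposition~\ref{prop:sampler}. On $P_0$, the chain rule gives $\xi(\alpha_{1:t})\leq\mu(\alpha_{1:t})$ for all $t$. By \eqref{eq:compare},
\[
\mu(E)\geq\mu(P_0\cap E)\geq\xi(P_0\cap E)=\xi(P_0)>0.
\]
The same conclusion applies to $\mu^+$. Since $\mu^+\leq3\mu$ by \eqref{eq:plus}, the set $E(\xi,\mu^+)$ has positive $\mu$-measure. It is disjoint from $E$, so $\mu(E)<1$.
\end{proof}

\subsection{Incomplete Models}

Given bounds $l,u:\fs\to[0,1]$ with $l\leq u$, the compatible laws form the set
\[
I=\{\mu:l(\sigma)\mu(\sigma)\leq\mu(\sigma1)\leq u(\sigma)\mu(\sigma)\text{ for all }\sigma\}.
\]
A member of $I$ need not be $O$-computable, so it cannot serve directly as a target. If a bad compatible law exists, a machine can search for one, but different runs of the search may return different laws. We use their average as the target. It is compatible because $I$ is convex.

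\begin{theorem}
\label{thm:incomplete}
Let $l\leq u$ be $O$-computable, and let $\eta\in(0,1/2]$ be a rational with $l(\sigma)\leq1-\eta$ and $u(\sigma)\geq\eta$ for every $\sigma$. Let
\[
N(\alpha)=\bigl|\{t\geq0:\xi(1|\alpha_{1:t})\notin[l(\alpha_{1:t}),u(\alpha_{1:t})]\}\bigr|.
\]
There is a constant $C$, depending only on $\xi$ and the coding conventions, such that every $\mu\in I$ satisfies
\[
\mu\left\{N\leq\frac{K(l,u,\eta)+C}{\eta}\right\}\geq2^{-K(l,u,\eta)-C}.
\]
Here $K(l,u,\eta)$ is the length of a shortest prefix-free description of $\eta$ together with programs for $l$ and $u$.
\end{theorem}

\begin{proof}
Let $p$ be such a shortest description and let $C\geq1$ be an integer, to be fixed below. Put $c=2^{-|p|-C}$ and $k=\lceil(|p|+C)/\eta\rceil$, so that $(1-\eta)^k\leq c$. It suffices to prove that $\mu(N<k)\geq c$ for all $\mu\in I$. Suppose that some $\mu\in I$ has $\mu(N<k)<c$.

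We first replace $\mu$ by the law of a sampler. Let $d(\sigma)$ be the distance from $\xi(1|\sigma)$ to $[l(\sigma),u(\sigma)]$, and define
\[
N_n(\alpha)=\sum_{t<n}\min\{1,n\,d(\alpha_{1:t})\},
\qquad
g_n=\min\{1,\max\{0,k-N_n\}\}.
\]
The functions $g_n$ are uniformly $O$-computable, depend only on the first $n$ bits, and decrease to the indicator of $\{N<k\}$. Thus $\EE_\mu g_n<c$ for some $n$.

For a table $s:\{0,1\}^{<n}\to[0,1]$, extended by zero to longer strings, define $\mu_s\in I$ by the conditionals
\[
\mu_s(1|\sigma)=l(\sigma)+s(\sigma)\bigl(u(\sigma)-l(\sigma)\bigr).
\]
Some $\mu_s$ agrees with $\mu$ on the first $n$ bits. Since $\EE_{\mu_s}g_n$ is continuous in $s$, some rational table satisfies $\EE_{\mu_s}g_n<c$. Let $S_1$ search over all $n$ and all rational tables until it verifies this strict inequality, and then sample from the measure $\mu_s$ it has found. The search ends almost surely. The law $\bar\mu$ of $S_1$ is a countable mixture of measures $\mu_s\in I$, each with $\mu_s(N<k)<c$. Consequently,
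\begin{equation}
\label{eq:bad}
\bar\mu\in I\qquad\text{and}\qquad\bar\mu(N<k)<c.
\end{equation}

By Propositions~\ref{prop:sampler} and~\ref{prop:move}, there is a sampler $S_2$ that always makes a diagonal move with target $\bar\mu$. Its output lies in the closed set
\[
Q=\{\alpha:\xi(\alpha_{t+1}|\alpha_{1:t})\bar\mu(\alpha_{1:t})\leq\bar\mu(\alpha_{1:t+1})\text{ for all }t\}.
\]
The code of $S_2$ is computable from $p$ and $C$. Hence $\xi(Q)\geq2^{-|p|-2\log_2C-C_1}$, where $C_1$ is independent of $p$ and $C$. Fix $C$ so that $C\geq2\log_2C+C_1+1$. Then $\xi(Q)\geq2c$.

If $\sigma$ is a prefix of a member of $Q$, induction gives $0<\xi(\sigma)\leq\bar\mu(\sigma)$. In particular, $\bar\mu(1|\sigma)$ is defined and lies in $[l(\sigma),u(\sigma)]$. There are two ways for the forecast at such a history to violate the model.
\begin{enumerate}
\item If $\xi(1|\sigma)>u(\sigma)$, the next bit in $Q$ must be $0$, and $\xi(0|\sigma)<1-u(\sigma)\leq1-\eta$.
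\item If $\xi(1|\sigma)<l(\sigma)$, the next bit in $Q$ must be $1$, and $\xi(1|\sigma)<l(\sigma)\leq1-\eta$.
\end{enumerate}
Proposition~\ref{prop:count} therefore gives $\xi(Q\cap\{N\geq k\})\leq c$. By \eqref{eq:compare},
\[
\bar\mu(N<k)\geq\xi(Q\cap\{N<k\})\geq2c-c=c,
\]
contradicting \eqref{eq:bad}.
\end{proof}

The margin cannot simply be dropped, even for a source with full support. Take $\mu(1|\sigma)=1/(|\sigma|+2)$. At histories whose length $t$ is a power of two, replace the forecast of $\xi$ by $\max\{\xi(1|\sigma),2/(t+3)\}$. The new predictor is optimal, since $\prod_i(1-2/(2^i+3))>0$, and it is inexact infinitely often on every sequence.

\subsection{Prediction of Selected Bits}

Kusum proves convergence on stochastic selected bits \cite[Corollary~2.8]{Kusum}. The following corollary is its exact counterpart. The bits that are not selected may be chosen by any adversary.

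\begin{corollary}
Let $V$ be a decidable set of histories and $g:V\to[\eta,1-\eta]$ a computable function, where $\eta>0$ is rational. There are $c>0$ and $k$ with the following property. If $\mu(\sigma1)=g(\sigma)\mu(\sigma)$ for all $\sigma\in V$, then, with $\mu$-probability at least $c$, the equality $\xi(1|\sigma)=g(\sigma)$ holds at all but at most $k$ of the observed histories $\sigma\in V$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:incomplete} with $l=u=g$ on $V$ and $[l,u]=[0,1]$ elsewhere.
\end{proof}

\subsection{Every optimal predictor presents its class}

A name of a measure is a function giving rational approximations, to every requested precision, to a version of its conditional probabilities. Following \cite{Kusum}, let $H(\xi)$ be the class of measures $\nu$ for which a single oracle machine converts every name of $\xi$ into a name of $\nu$. Kusum constructs one optimal predictor with $H(\xi)=\MO$, by writing the class into its forecasts at designated histories. That paper leaves open whether $\xi^O$ has this property, and whether any optimal predictor lacks it. We show that a suitable code is always present. It is read by the majority-vote method that goes back to \cite{dLMSS}.

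\begin{theorem}
\label{thm:present}
Every optimal predictor $\xi$ satisfies $H(\xi)=\MO$.
\end{theorem}

\begin{proof}
The inclusion $H(\xi)\subseteq\MO$ is \cite[Proposition~2.3]{Kusum}. For the converse, computably list the pairs $(T,\sigma)$ so that each occurs infinitely often, and let $q_t$ be the value $q_{T,\sigma}$ of the $t$-th pair. Define
\[
\mu(1|\tau)=\tfrac12+2^{-t-2}q_t\qquad\text{for }|\tau|=t.
\]
This measure is nondegenerate, belongs to $\MO$, and satisfies $\mu\leq3\lambda$. By Theorem~\ref{thm:exact}, some $E_n(\xi,\mu)$ has positive $\lambda$-measure. By the Lebesgue density theorem, it occupies more than half of some cylinder $[\sigma_0]$ with $|\sigma_0|\geq n$.

For each $t\geq|\sigma_0|$, more than half of the length-$t$ extensions of $\sigma_0$ are therefore exact. If $m_t$ is the median of the forecasts $\xi(1|\tau)$ over these extensions, then
\[
q_t=2^{t+2}\bigl(m_t-\tfrac12\bigr).
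\]
Changing each entry of a list by at most $\delta$ changes its median by at most $\delta$. Thus one machine, supplied with $\sigma_0$, approximates all the values $q_{T,\sigma}$ from any name of $\xi$.
\end{proof}

\section{The probability of exact learning}

Fix a nondegenerate $\mu\in\MO$ with margin $\eta$. We now determine which numbers occur as $\mu(E(\xi,\mu))$. Becher, Daicz, and Chaitin \cite{BDC} found a machine probability that is random relative to the halting problem. Barmpalias, Cenzer, and Porter \cite{BCP} characterized several probabilities of this kind. We follow the pattern of those characterizations, using Chaitin's incompressibility argument \cite{Chaitin} in one direction and Solovay completeness in the other. An additional difficulty here is that dominance is only an inequality, whereas the event of interest consists of infinitely many equalities.

\begin{definition}
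The \emph{halting problem of $O$}, denoted by $O'$, is the set of indices of machines that halt with positive probability on the empty input when given access to $O$. A set of sequences is \emph{$O$-open} if it has the form $\bigcup\{[\sigma]:x_\sigma>0\}$ for an $O$-computable family $(x_\sigma)$.
\end{definition}

The set $O'$ is an ordinary set of integers, and it computes the usual halting problem. Parts (b) and (c) below adapt Shoenfield's limit lemma to it.

\begin{proposition}
\label{prop:jump}
The following statements hold.
\begin{enumerate}
\item[(a)] The $\mu$-measure of an $O$-open set is $O'$-computable, uniformly in a program for its defining family.
\item[(b)] Given $s$, a machine with access to $O$ can draw a finite set $B_s$ so that, for each $e$ and all sufficiently large $s$, the sets $B_s$ and $O'$ agree at $e$ with probability one.
\item[(c)] If $f:\fs\to\{0,1\}$ is $O'$-computable, there is an $O$-computable family $f_s(\sigma)\in[0,1]$ such that, for each $\sigma$, we have $f_s(\sigma)=f(\sigma)$ for all sufficiently large $s$.
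\end{enumerate}
\end{proposition}

\begin{proof}
For (a), the measure exceeds a rational $r$ exactly when some finite set $W$ has $\mu([W])>r$ and $x_\sigma>0$ for all $\sigma\in W$. A machine searching for such a set halts with probability one if there is one, and with probability zero otherwise. Hence $O'$ decides whether the measure exceeds $r$.

For (b), let $h_{e,s}$ be the probability that machine $e$ halts within $s$ steps. This family is $O$-computable by (R1). Put each $e\leq s$ into $B_s$ with probability $\min\{1,s\,h_{e,s}\}$. That probability is always zero if $e\notin O'$, and is eventually one if $e\in O'$.

For (c), let $f_s(\sigma)$ be the probability that the program for $f(\sigma)$, run for $s$ steps with oracle $B_s$, outputs $1$. Apply (R1) and (b), noting that the true computation makes finitely many queries.
\end{proof}

Write $E=E(\xi,\mu)$ and $E_n=E_n(\xi,\mu)$. The set $E\setminus E_n$ is the event that there is a last inexact history and that its length is at least $n$. Its probability is independent of the predictor and the source, up to constant factors.

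\begin{proposition}[Time of the last error]
\label{prop:tail}
There are constants $c,C>0$, depending on $\xi$ and $\mu$, such that for every $n$,
\[
c\sum_{j>n}2^{-K^{O'}(j)}\leq\mu(E\setminus E_n)\leq C\sum_{j>n}2^{-K^{O'}(j)}.
\]
\end{proposition}

\begin{proof}
The complement of $E_n$ is $O$-open, uniformly in $n$, so the sequence $\mu(E_n)$ is $O'$-computable. The upper bound follows by applying the coding theorem to $\mu(E_j\setminus E_{j-1})$ and summing over $j>n$.

For the lower bound, we construct a sampler that first provokes a late error and then enforces exactness. It keeps a private sequence $\omega$ of fair bits, drawn as needed. Having written $\alpha_{1:t}$, it performs three steps.
\begin{enumerate}
\item It runs $U$ for $t$ steps with oracle $B_t$, reading the program from $\omega$. Let $j_t$ be the output, or $0$ if there is none.
\item For each $s\leq t$, it computes $\xi(1|\alpha_{1:s})-\mu(1|\alpha_{1:s})$ to within $2^{-t}$. It permanently marks $s$ if the approximation shows this difference to be nonzero.
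\item If some $s\geq j_t$ is marked, it makes a diagonal move with target $\mu$. Otherwise it makes one with target $\mu^+$.
\end{enumerate}
Almost surely, $s$ is eventually marked if and only if $\alpha_{1:s}$ is inexact. Let $\nu$ be the law of the sampler. Since $\xi$ dominates $\nu$, Theorem~\ref{thm:exact} shows that the output almost surely avoids both
\begin{equation}
\label{eq:null}
P(\xi,\mu)\setminus E(\xi,\mu)
\qquad\text{and}\qquad
P(\xi,\mu^+)\setminus E(\xi,\mu^+).
\end{equation}

Consider the event that $U^{O'}$ halts on a prefix of $\omega$ with output $j$. It has probability at least $2^{-K^{O'}(j)}$, and on it $j_t=j$ for all large $t$, almost surely. If no $s\geq j$ is ever marked, the output belongs to $E_j\cap P(\xi,\mu^+)$. This is contained in the second set in \eqref{eq:null}, so the case has probability zero. Otherwise, the output belongs to $P(\xi,\mu)\setminus E_j$, and hence almost surely to $E\setminus E_j$. The events for different $j$ are disjoint, so
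\[
\nu(E\setminus E_n)\geq\sum_{j>n}2^{-K^{O'}(j)}.
\]
By \eqref{eq:plus}, the output always lies in the closed set $G=\{\alpha:\xi(\alpha_{1:t})\leq3\mu(\alpha_{1:t})\text{ for all }t\}$. If $\xi\geq c_0\nu$, then \eqref{eq:compare} gives
\[
3\mu(E\setminus E_n)\geq\xi\bigl(G\cap(E\setminus E_n)\bigr)\geq c_0\,\nu(E\setminus E_n).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:omega}
Let $\mu\in\MO$ be nondegenerate. A real $\beta$ equals $\mu(E(\xi,\mu))$ for some optimal predictor $\xi$ if and only if $\beta$ is an $\Omega$-number relative to $O'$.
\end{theorem}

\begin{proof}
Suppose first that $\beta=\mu(E)$. It lies in $(0,1)$ by Theorem~\ref{thm:exact}. It is left c.e.\ relative to $O'$, being the increasing limit of the $O'$-computable sequence $\mu(E_n)$. From its first $m$ bits, $O'$ can find an $n$ with $\mu(E_n)>0.\beta_{1:m}-2^{-m}$. Then $\mu(E\setminus E_n)<2^{1-m}$, and Proposition~\ref{prop:tail} gives $K^{O'}(n+1)\geq m-O(1)$. Since $n$ was computed from $\beta_{1:m}$, also $K^{O'}(\beta_{1:m})\geq m-O(1)$. Thus $\beta$ is random relative to $O'$.

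Conversely, let $\beta$ be an $\Omega$-number relative to $O'$, and fix any optimal $\xi$. We build an optimal predictor $\xi'$ that eventually follows $\xi$ on a small open set, and whose exactness we control everywhere else. For the rest of the proof, ``left c.e.'' is relative to $O'$.

\medskip
\emph{The small set.} Put $D(\sigma)=\xi(\sigma)/\mu(\sigma)$. For $i\geq1$, let
\[
A_i=\{\alpha:\sup_tD(\alpha_{1:t})>4^i\},
\qquad
\gamma_i=\mu(E\cap A_i).
\]
The sets $A_i$ are uniformly $O$-open. Since $D$ is a nonnegative $\mu$-martingale starting at $1$, Ville's inequality gives $\gamma_i\leq\mu(A_i)\leq4^{-i}$. Also
\[
\mu(E_n\cap A_i)=\mu(A_i\cup E_n^c)-\mu(E_n^c),
\]
so the $\gamma_i$ are uniformly left c.e.\ by Proposition~\ref{prop:jump}(a). Hence $\gamma=\sum_i2^i\gamma_i$ is left c.e. Choose a rational $\varepsilon>0$ for which $\beta-\varepsilon\gamma$ is left c.e. Then fix $i$ with $\varepsilon2^i\geq1$ and $4^{-i}<\min\{\beta,1-\beta\}$. The real
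\[
\beta'=\beta-\gamma_i=(\beta-\varepsilon\gamma)+(\varepsilon2^i-1)\gamma_i+\varepsilon\sum_{j\neq i}2^j\gamma_j
\]
is left c.e., and $0<\beta'<\mu(A_i^c)$.

\medskip
\emph{The remaining probability.} For $y\in[0,1]$, let $F(y)=\mu(\{\alpha:0.\alpha<y\}\setminus A_i)$. This function is nondecreasing, and it is continuous because $\mu$ has no atoms. Its values at dyadic rationals are uniformly $O'$-computable by Proposition~\ref{prop:jump}(a). Therefore
\[
x=\sup\{y\in[0,1]:y\text{ is dyadic and }F(y)<\beta'\}
\]
is left c.e.\ and satisfies $F(x)=\beta'$. Choose $O'$-computable rationals $x_m\uparrow x$. Let $f(\sigma)=0$ if $0.\sigma+2^{-|\sigma|}<x_{|\sigma|}$, and $f(\sigma)=1$ otherwise. Then $0.\alpha<x$ exactly when $f$ vanishes on some prefix of $\alpha$.

Take $f_s$ from Proposition~\ref{prop:jump}(c). Set $g_{m,t}(\alpha)=0$ for $t<m$, and define
\begin{align*}
g_{m,t}(\alpha)&=\max_{m\leq s\leq t}\ \min_{j\leq m}f_s(\alpha_{1:j})\qquad(t\geq m),\\
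\delta(\alpha_{1:t})&=\eta2^{-t-2}\max_{m\leq t}\bigl(g_{m,t}(\alpha)-g_{m,t-1}(\alpha)\bigr).
\end{align*}
The function $\delta$ depends only on the indicated history, is $O$-computable, and satisfies $0\leq\delta(\sigma)\leq\eta2^{-|\sigma|-2}$. We claim that
\begin{equation}
\label{eq:delta}
\delta(\alpha_{1:t})=0\text{ for all large }t\quad\Longleftrightarrow\quad0.\alpha<x.
\end{equation}
For each $m$, the sequence $g_{m,t}(\alpha)$ is nondecreasing and eventually constant in $t$. If $0.\alpha<x$, there is a $j$ with $f_s(\alpha_{1:j})=0$ for all large $s$. Then $g_{m,t}(\alpha)$ is identically zero for all large $m$, and the remaining $m$ contribute finitely many increments. If $0.\alpha\geq x$, then for every $m$ the sequence rises from $0$ to $1$, so it has an increment at some $t\geq m$. This proves \eqref{eq:delta}.

Define $\mu'(1|\sigma)=\mu(1|\sigma)+\delta(\sigma)$. Since $\prod_{t\geq0}(1-2^{-t-2})\geq1/2$, we have $\mu'\geq\mu/2$.

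\medskip
\emph{The predictor.} Let
\[
w(\sigma)=\min\Bigl\{1,\ |\sigma|\max_{\tau\preceq\sigma}\bigl(D(\tau)-4^i\bigr)^+\Bigr\},
\]
where $\tau$ ranges over the prefixes of $\sigma$ and $v^+=\max\{v,0\}$. This function is nondecreasing along every sequence. It is eventually $1$ along members of $A_i$, and always $0$ along other sequences. Moreover, $w(\sigma)<1$ implies $D(\sigma)<4^i+1$.

For $z\in(0,1)$, let $\xi_z$ use the conditionals of $\xi$ where $w(\sigma)>z$ and those of $\mu'$ elsewhere. Set $\xi'=\int_0^1\xi_z\,dz$. This is the law of a sampler: draw $z$ uniformly, and note that each comparison of $z$ with $w(\sigma)$ terminates almost surely.

Given $\sigma$ and $z$, let $\tau$ be the first prefix of $\sigma$ with $w(\tau)>z$, or $\sigma$ itself if there is none. Either $\tau$ is empty or its immediate predecessor has $w<1$. In both cases $D(\tau)\leq(4^i+1)/\eta$, so
\[
\frac{\xi_z(\sigma)}{\xi(\sigma)}=\frac{\mu'(\tau)}{\xi(\tau)}\geq\frac{\eta}{2(4^i+1)}.
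\]
Thus $\xi'$ dominates $\xi$. It has full support, so it belongs to $\MO$ by Proposition~\ref{prop:sampler}, and it is optimal.

Where $w=1$, all the $\xi_z$, and hence $\xi'$, make the forecast of $\xi$. Where $w=0$, they make the forecast of $\mu'$. By \eqref{eq:delta},
\[
E(\xi',\mu)=(E\cap A_i)\cup\bigl(\{\alpha:0.\alpha<x\}\setminus A_i\bigr).
\]
This set has measure $\gamma_i+F(x)=\beta$.
\end{proof}

In particular, the choice of predictor can bring the probability of exact learning arbitrarily close to $0$ or to $1$. The probability is never limit computable, even when the oracle and the predictor are.

\section{Ordinary Solomonoff induction}

Theorem~\ref{thm:exact} shows that the diagonal sequences of a reflective predictor have positive measure. We now show that those of an ordinary universal predictor have measure zero. A lower semicomputable semimeasure is called universal if it multiplicatively dominates every other one. We assume nothing else about it; in particular, it need not be a mixture.

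The proof is a game against the enumeration of the semimeasure, in the style of G\'acs \cite{Gacs}. We wait until its current approximation is nearly indifferent over some window of time, and then bet on a run of ones in that window. To remain diagonal, the semimeasure must raise its values at earlier times. We repeat this in successively earlier windows. The bets have St.\ Petersburg payoffs, so the required increases eventually exceed the available mass.

\begin{theorem}
\label{thm:ordinary}
Let $X$ be any set, $M$ a universal lower $X$-semicomputable semimeasure, and $\mu$ a nondegenerate $X$-computable measure. Then, for $\mu$-almost every $\alpha$,
\[
M(\alpha_{t+1}|\alpha_{1:t})>\mu(\alpha_{t+1}|\alpha_{1:t})\qquad\text{for infinitely many }t.
\]
Consequently, $\mu(E(\rho,\mu))=0$ for every semimeasure $\rho$ with $\rho(a|\sigma)\geq M(a|\sigma)$ for all $a$ and $\sigma$. This includes $M$ and its normalization $\rho(a|\sigma)=M(\sigma a)/(M(\sigma0)+M(\sigma1))$.
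\end{theorem}

\begin{proof}
The first assertion says that $\mu(P(M,\mu))=0$. It implies the second because $E(\rho,\mu)\subseteq P(\rho,\mu)\subseteq P(M,\mu)$. All computations below are relative to $X$, all expectations are under $\mu$, and $\eta$ is a margin for $\mu$.

Suppose that $\mu(P_{n_0}(M,\mu))>\theta$ for some $n_0$ and some rational $\theta>0$. Put $D=M/\mu$, and fix an integer $C$ exceeding $D(\sigma)$ for all $\sigma$ of length $n_0$. Along members of $P_{n_0}(M,\mu)$, the values $D(\alpha_{1:t})$ for $t\geq n_0$ are nonincreasing and smaller than $C$. Fix uniformly computable semimeasures $M_s$ increasing to $M$. Let $\nu_t$ be the measure that draws $t$ bits from $\mu$ and then outputs ones forever.

\medskip
\emph{The construction.} For $r=4^i$, where $i\geq1$, set
\[
c=r^{-1/2},\qquad L=\lceil\eta^{-r}\rceil,\qquad b=(C^2+1)L^4+1.
\]
Let $h\geq r$ be least with $C(1-\eta)^{h-r}\leq1/L$, and let $n=n_0+Lbh$. Divide $[n_0,n]$ into $L$ zones of length $bh$, numbered from the latest to the earliest. Divide each zone into $b$ windows of length $h$.

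The construction has rounds $k=0,\ldots,L$. At the start of round $k$, times $t_1,\ldots,t_k$ have been chosen. Search for a stage $s_k$, later than the stages of the preceding rounds, and a union $G_k$ of cylinders of length $n$, such that $D_k=M_{s_k}/\mu$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] We have $\mu(G_k)>\theta$, and for all $\alpha\in G_k$ and $n_0\leq t\leq t'\leq n$,
\[
D_k(\alpha_{1:t})<C,\qquad D_k(\alpha_{1:t'})<D_k(\alpha_{1:t})+1/L.
\]
\item[(ii)] If $k\geq1$, then $M_{s_k}(\sigma1^h)>(c/L)\mu(\sigma)$ for all $\sigma$ of length $t_k$.
\end{enumerate}
Define
\[
Z^k_t=\min\{C,D_k(\alpha_{1:t})\},\qquad Y^k_t=\mu(G_k\mid\alpha_{1:t}).
\]
If $k<L$, search zone $k+1$ for a window $[t,t+h]$ with
\begin{equation}
\label{eq:flat}
\EE\bigl[(Z^k_{t+h}-Z^k_t)^2+(Y^k_{t+h}-Y^k_t)^2\bigr]<L^{-4},
\end{equation}
and let $t_{k+1}=t$. Every condition used in these searches is a finite conjunction of strict inequalities between computable reals, so it can be verified when true.

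A window satisfying \eqref{eq:flat} always exists. Both $C-Z^k$ and $Y^k$ are nonnegative submartingales, bounded by $C$ and $1$ respectively. Any such process $V$ satisfies $\EE(V_{t+h}-V_t)^2\leq\EE V_{t+h}^2-\EE V_t^2$. The left side of \eqref{eq:flat}, summed over the $b$ windows of the zone, is therefore at most $C^2+1$.

Run the constructions for all $i$ in parallel. Whenever construction $i$ chooses a time $t_k$, add $\nu_{t_k}/(i(i+1)L)$ to a sum $\nu$. The total weight is at most one, so $\nu$ is a lower semicomputable semimeasure and $M\geq c_0\nu$ for some $c_0>0$. For large $i$ we have $c_0/(i(i+1))>2^{-i}=c$, and then (ii) holds at all sufficiently late stages. So does (i), if $G_k$ is the union of the length-$n$ cylinders meeting $P_{n_0}(M,\mu)$. Hence all rounds finish when $i$ is large. Fix such an $i$.

\medskip
\emph{The effect of one bet.} Put $t_{L+1}=n_0$, so that $t_1>\cdots>t_L\geq t_{L+1}$. Let $W_k=Z^{k-1}_{t_k}\in[0,C]$ for $1\leq k\leq L+1$. For $k\leq L$, let $R_k$ be the number of consecutive ones following $\alpha_{1:t_k}$ in $\alpha$, capped at $r$. Set
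\[
S_k=\frac1{\mu(1^{R_k}|\alpha_{1:t_k})},
\qquad
e_k=L\,\EE\bigl[\,|Z^{k-1}_{t_k+h}-Z^{k-1}_{t_k}|\ \big|\ \alpha_{1:t_k}\bigr].
\]
Then
\begin{equation}
\label{eq:petersburg}
S_k\leq L,\qquad
\EE[S_k\mid\alpha_{1:t_k}]\geq\sum_{v<r}\mu(0|\alpha_{1:t_k}1^v)\geq\eta r,\qquad
\EE e_k\leq1/L,
\end{equation}
where the last bound follows from \eqref{eq:flat} and the Cauchy--Schwarz inequality. We claim that
\begin{equation}
\label{eq:step}
W_{j+1}\geq W_k+\frac cLS_k-e_k-\frac2L
\qquad\text{on }G_j,\text{ whenever }1\leq k\leq j\leq L.
\end{equation}
Fix $\alpha\in G_j$, and write $\sigma=\alpha_{1:t_k}$ and $\tau=\sigma1^{R_k}$. At every extension of $\tau$ of length $t_k+h$, we have $D_j\geq\min\{C,D_{k-1}\}$. At the particular extension $\sigma1^h$, condition (ii) gives
\[
D_j(\sigma1^h)\geq\min\{C,D_{k-1}(\sigma1^h)\}-C+\frac{c}{L\,\mu(1^h|\sigma)}.
\]
Given $[\tau]$, this extension has probability $\mu(1^h|\sigma)S_k$, which is at most $(1-\eta)^{h-r}$. Since $D_j$ is a supermartingale, averaging over the extensions yields
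\[
D_j(\tau)\geq\EE\bigl[Z^{k-1}_{t_k+h}\ \big|\ [\tau]\bigr]+\frac cLS_k-\frac1L.
\]
The cylinder $[\tau]$ has probability at least $1/L$ given $[\sigma]$, so the conditional expectation on the right is at least $W_k-e_k$. Finally, $\tau$ is a prefix of $\alpha$ and $t_{j+1}\leq|\tau|\leq n$. Condition (i) therefore gives $W_{j+1}=D_j(\alpha_{1:t_{j+1}})>D_j(\tau)-1/L$. This proves \eqref{eq:step}.

\medskip
\emph{Adding the bets.} For a given $\alpha$, let $k_0<\cdots<k_p$ be the indices $k\in\{0,\ldots,L\}$ with $\alpha\in G_k$, if there are any. Apply \eqref{eq:step} with $(k,j)=(k_v+1,k_{v+1})$ for each $v<p$. The differences of the $W$'s telescope to at most $C$. The only bet that may be omitted has index $k_p+1$, and it contributes at most $c\leq1$. Thus, for every $\alpha$,
\[
\frac cL\sum_{k=1}^L\mathbf 1_{G_{k-1}}S_k\leq C+3+\sum_{k=1}^Le_k.
\]
The right side has expectation at most $C+4$. On the left, $S_k$ is determined by the first $t_k+h$ bits. By \eqref{eq:flat} and \eqref{eq:petersburg},
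\[
\EE[\mathbf 1_{G_{k-1}}S_k]=\EE[Y^{k-1}_{t_k+h}S_k]\geq\EE[Y^{k-1}_{t_k}S_k]-L\cdot L^{-2}\geq\theta\eta r-1.
\]
We obtain $r^{-1/2}(\theta\eta r-1)\leq C+4$ for arbitrarily large $r$, a contradiction.
\end{proof}

This proof needs each search to return one definite window, which then receives a fixed share of the weight. A search using a reflective oracle may return different windows on different runs, dividing that share among them. The same variation was harmless in Theorem~\ref{thm:incomplete}, where the results of the search could be averaged.

\section{Appendix}

Kusum's appendix extends convergence to every fixed horizon. Here we determine how far ahead the forecasts are exact on a fair coin, once exact learning has occurred.

\begin{theorem}[Exact horizon]
For an optimal predictor $\xi$, let
\[
h_t(\alpha)=\sup\{m:\xi(\tau|\alpha_{1:t})=2^{-m}\text{ for every }\tau\in\{0,1\}^m\}.
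\]
For $\lambda$-almost every $\alpha\in E(\xi,\lambda)$, we have $h_t\to\infty$ and $h_t\leq K(t)+O(1)$, with a constant depending on $\alpha$. Moreover,
\[
|h_t-\log_2t|\leq3\log_2\log_2t
\]
for a set of times $t$ of density one.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:sampler} to the sampler that writes $t$ fair bits followed by ones. For every finite $m\leq h_t$, it gives
\[
\xi(\alpha_{1:t})2^{-m}=\xi(\alpha_{1:t}1^m)\geq2^{-t-K(t)-O(1)}.
\]
On $E(\xi,\lambda)$, the quantity $2^t\xi(\alpha_{1:t})$ is eventually constant. Hence
\[
h_t\leq K(t)+O(1)\leq\log_2t+2\log_2\log_2t+O(1).
\]

For the lower bound, fix $n$. Let $W$ be the prefix-free set of minimal strings among the inexact histories of length at least $n$. The number $h_t$ is the least length of a string $\tau$ for which $\alpha_{1:t}\tau$ is inexact. If $\alpha\in E_n(\xi,\lambda)$ and $t\geq n$, such a shortest inexact extension belongs to $W$. Thus $h_t\leq m$ implies that $\alpha_{1:t}$ is obtained from a member of $W$ by deleting at most $m$ final bits. Consequently,
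\[
\sum_{t\geq n}\lambda\bigl(E_n(\xi,\lambda)\cap\{h_t\leq m\}\bigr)
\leq\sum_{\sigma\in W}\sum_{i=0}^m2^{-|\sigma|+i}<2^{m+1}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost every $\alpha\in E_n(\xi,\lambda)$ has at most $m^22^m$ times $t\geq n$ with $h_t\leq m$, for all large $m$. In particular, $h_t\to\infty$.

Take $m=\lfloor\log_2T-3\log_2\log_2T\rfloor$. For large $T$, all but at most $n+T/\log_2T$ of the times $t\leq T$ satisfy $h_t>\log_2T-3\log_2\log_2T$. The right side is eventually increasing in $T$, so $h_t>\log_2t-3\log_2\log_2t$ on a set of density one. Taking the union over $n$ completes the proof.
\end{proof}

\end{document}
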